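# Iterating the Do-Calculus under Soft Interventions: New Orientations and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graphs with latent variables can be learned from controlled soft interventions with known targets, by testing the equalities that single applications of do-calculus predict. Kocaoglu et al. (2019) characterized the resulting equivalence class and set aside the constraints that arise when the rules are applied repeatedly. We study what repetition gives and what it costs, for binary observed variables. On strictly positive data, it gives no new polynomial equality constraints. It does give inequalities, and these can orient an edge that the equivalence class leaves open. However, such an orientation can take exponentially many steps. We construct a graph on $3n+7$ variables, with observational data and one experiment on $n+3$ targets. For each $1\le m\le 2^n-2$, there is an open set of parameters on which orienting one edge requires reasoning about exactly $m$ unperformed experiments. With these targets, fewer than $2^{n+3}$ suffice for any graph whenever a derivation exists. The lower bound is unconditional, and it persists when hard interventions and all polynomial identities implied by the graph are allowed. On a further open set, the data determine the orientation within the equivalence class, but no derivation finds it.

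## 1 Introduction

A causal graph makes predictions about every experiment on a system, including experiments that nobody has run. Structure learning usually checks only the predictions that relate the available distributions directly. Kocaoglu, Jaber, Shanmugam and Bareinboim [12] developed this approach for soft interventions with latent variables. They call the data $\mathcal I$-Markov to a graph if each rule of do-calculus [14, 4] holds among the available distributions, and they characterize the graphs that this test cannot separate. Their footnote 3 notes that repeated use of the rules might give further constraints, which they do not pursue.

| | Observed edges | Children of the two latent variables |
|---|---|---|
| (a) | $A\to G,\ A\to B$ | $\{A,G,H\}$ and $\{B,H\}$ |
| (b) | $A\to G$ | $\{G,H\}$ and $\{A,B,H\}$ |

*Figure 1: Two graphs that are $\mathcal I$-Markov equivalent for $\mathcal I=\{\emptyset,\{A,G,B\}\}$. Only in (a) is $A$ a cause of $B$.*

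Figure 1 shows that repetition matters. Let $H$ be a fair coin. Suppose that observationally $G=H$ and $A$ is an independent coin, while in the experiment $A=H$ and $B$ copies $A$. Graph (a) can generate these data.

Now assume graph (b), and consider the unperformed experiment that changes only the mechanism of $B$. By rule 3 of the calculus, $(A,G,H)$ keeps its observational distribution. By rule 3 again, $(B,H)$ has its experimental distribution. Thus $G=H=B$ is a coin independent of $A$. This contradicts $G\perp\!\!\!\perp B\mid A$, which rule 1 requires. Three steps have excluded a member of the equivalence class.

One might hope to extend [12] by allowing a bounded, or polynomial, number of such steps. We show that no such extension captures all the consequences of the calculus. Our contributions, for binary observed variables and controlled interventions with known targets, are as follows:

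- We show that iterating the rules adds no polynomial equality constraints on strictly positive data, for any graph and any intervention set (Theorem 1).
- We show that iteration can orient additional edges, and that with $k$ targeted variables this takes $\Theta(2^k)$ unperformed experiments in the worst case. The lower bound uses two distributions and holds on open sets of parameters (Proposition 1, Theorems 2 and 3).
- We show that unlimited iteration can still miss an orientation that a short counterfactual argument establishes (Theorem 2).
- We obtain an exponential lower bound for deriving a bound on an interventional probability when the graph is known (Corollary 1).

## 2 Background and Related Work

**Causal graphs and models:** A causal graph $\mathcal D$ is a DAG over binary observed variables $\mathbf V$ and arbitrary latent variables. There is no selection bias. A *model* gives each node a conditional distribution given its parents, and gives each observed node a second, replacement conditional distribution.

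The *regime* $\mathbf J\subseteq\mathbf V$ uses the replacements on $\mathbf J$ and the originals elsewhere. It yields a distribution $P_{\mathbf J}$ on $\mathbf V$. Each variable has one replacement, so the interventions are *controlled* in the sense of [12]. The *data* are a tuple $(P_{\mathbf I})_{\mathbf I\in\mathcal I}$, and $\mathbf T=\bigcup\mathcal I$ is the set of *targets*.

**The rules:** The calculus of [12, Thm. 1, Cor. 1, Prop. 1] can be written as two rules. We read both with denominators cleared, and both hold in every model of $\mathcal D$.

- **(R1)** $P_{\mathbf J}(\mathbf y\mid\mathbf w,\mathbf z)=P_{\mathbf J}(\mathbf y\mid\mathbf w)$, if $\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf W$ in $\mathcal D$.
- **(R2)** $P_{\mathbf I}(\mathbf y\mid\mathbf w)=P_{\mathbf J}(\mathbf y\mid\mathbf w)$, if $F\perp\!\!\!\perp\mathbf Y\mid\mathbf W$ after a root $F$ with children $\mathbf I\triangle\mathbf J$ is added to $\mathcal D$.

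**Interventional equivalence:** Data are *$\mathcal I$-Markov* to $\mathcal D$ if they satisfy every rule instance whose regimes lie in $\mathcal I$. They are *c-faithful* if, in addition, they satisfy no other equality of these two forms. Graphs with the same $\mathcal I$-Markov tuples are *$\mathcal I$-Markov equivalent*.

The *augmented graph* adds one root as in (R2) for each nonempty symmetric difference of members of $\mathcal I$. By [12, Thm. 2], two graphs are equivalent exactly when the maximal ancestral graphs (MAGs) of their augmented graphs agree in skeleton, in unshielded colliders, and in collider status on common discriminating paths. The augmented graphs then have the same separations among non-latent nodes. An *augmented PAG* has a circle wherever a mark varies within the class.

**Related Work:** The closest work is [12]. A complete algorithm for unknown targets appears in [9], and hard interventions are treated in [21]. For known targets, [18] gives further orientation rules and an exhaustive complete method. These works concern classes defined by invariances among the available distributions. The orientation we obtain is not invariant in the $\mathcal I$-Markov class, so even a complete algorithm for that class leaves it open.

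Do-calculus is complete for identification from observational data, which is decidable in polynomial time [8, 17]. Its incompleteness for another notion of identifiability is studied in [11], and the computational hardness of general causal reasoning in [19]. We know of no earlier superpolynomial lower bound on the number of applications of these rules.

It is known that latent variables impose inequalities [10, 20], which can separate graphs with the same equalities [15]. The argument for Figure 1 resembles inflation [20] and arguments from no-signalling and independence [7]. Our lower bound borrows the representation of no-signalling behaviour by negative probabilities [1, 2], and the use of locally consistent distributions against hierarchies such as [16]. Response tables and two-world arguments come from [3]. Theorem 1 rests on the parameterization of [6] and, like [5], works near the uniform distribution.

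**Notations:** We write $[n]=\{1,\dots,n\}$ and $\oplus$ for addition modulo 2. For a bit string $x$ and $s\subseteq[n]$, let $x(s)=\bigoplus_{i\in s}x_i$. Every node is its own ancestor. All proofs are in the Appendix.

## 3 Iterated Do-Constraints – Reasoning through Unperformed Experiments

We charge a derivation only for its uses of the graph. All reasoning about probabilities between rule applications is free.

**Definition 1.** *A* derivation *for $\mathcal D$ is a finite set of instances of (R1) and (R2). The regimes outside $\mathcal I$ that it mentions are* auxiliary*. Its* length *is the number of instances, and its* order *is the number of auxiliary regimes.*

*Given data, the derivation* implies *a statement if the statement holds for every assignment of probability distributions to the auxiliary regimes that satisfies the instances. It* refutes *$\mathcal D$ if there is no such assignment.*

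A refutation of order zero exists exactly when the data are not $\mathcal I$-Markov to $\mathcal D$. Each instance mentions at most two regimes, so the length is at least half the order. Our lower bounds on order hold in a stronger system.

**Definition 2.** *An* extended derivation *may also mention regimes $(\mathbf J,\mathbf O)$, which combine $\mathbf J$ with a hard intervention on $\mathbf O\subseteq\mathbf V$. All values of $\mathbf O$ together count as one regime. In place of rule instances, it may use any polynomial identities among the probabilities of its regimes that hold in every model of $\mathcal D$. Order, implication and refutation are defined as before.*

This system includes Pearl's three rules, the c-component factorization and Verma constraints. We begin with two limits on ordinary derivations.

**Proposition 1.** *(a) If some derivation refutes $\mathcal D$, then one of order at most $2^{|\mathbf T|}-|\mathcal I|$ does.*

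*(b) Suppose that for each $v\in\mathbf T$ there are $\mathbf I,\mathbf J\in\mathcal I$ with $\mathbf I\triangle\mathbf J=\{v\}$. If a model of $\mathcal D$ generates the data, then no derivation refutes a graph $\mathcal I$-Markov equivalent to $\mathcal D$.*

Thus iteration can help learning only if some target is never varied alone. Even then, it contributes only inequalities.

**Theorem 1.** *Fix a causal graph $\mathcal D$ with binary observed variables and an intervention set $\mathcal I$. Call a tuple* unrefuted *if no derivation refutes $\mathcal D$ on it.*

1. *Every $\mathcal I$-Markov tuple sufficiently close to the tuple of uniform distributions is unrefuted.*
2. *A polynomial that vanishes on all strictly positive unrefuted tuples vanishes on all strictly positive $\mathcal I$-Markov tuples.*

## 4 Orientation beyond Interventional Markov Equivalence

In Figure 1, both $G$ and $B$ are compared with the visible coin $H$. We now hide that coin behind two parity masks, so that the comparison can be made only in a regime that displays both masks.

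Fix $n\ge2$ and let
$$\mathbf T=\{A,G,B,X_1,\dots,X_n\},\qquad \mathcal I=\{\emptyset,\mathbf T\}.$$
The other observed variables are $Z$, $W$ and the *core* $\mathbf N=\{C,Y\}\cup\mathbf R$. Here $\mathbf R=(R^0,R^1)$ consists of $2n$ bits, read as two subsets of $[n]$. Thus $|\mathbf V|=3n+7$.

Each graph in Figure 2 has one latent root per listed block. The children of that root are the block and all of $\mathbf N$.

| Graph | Observed edges | Blocks |
|---|---|---|
| $\mathcal D_n$ | $Z\to Y,\ W\to B,\ A\to G,\ A\to B$ | $\emptyset,\{X_1\},\dots,\{X_n\},\{A,G\},\{B\}$ |
| $\mathcal D_n'$ | $Z\to Y,\ W\to B,\ A\to G$ | $\emptyset,\{X_1\},\dots,\{X_n\},\{G\},\{A,B\}$ |

*Figure 2: The graphs of the construction.*

Call a causal graph a *rival* if it is $\mathcal I$-Markov equivalent to $\mathcal D_n$ and $A$ is not an ancestor of $B$ in it.

**Lemma 1.** *The graph $\mathcal D_n'$ is a rival. Every rival has the following properties:*

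1. *$G\perp\!\!\!\perp B\mid A$ and $Z\perp\!\!\!\perp\mathbf V\setminus\{Y,Z\}$.*
2. *If $\mathbf K\subseteq\mathbf T$ contains both or neither of $A,G$, then no member of $\mathbf K$ is an ancestor of a member of $\mathbf V\setminus\mathbf K$.*

Hence the edge between $A$ and $B$ has a circle at $A$ in the augmented PAG. Orienting it as $A\to B$ means excluding every rival.

The test that does so uses four quantities computed from the data:
$$\varepsilon_0=P_\emptyset\big(Y\ne X(R^0)\oplus ZG\big),\qquad \varepsilon_1=P_{\mathbf T}\big(Y\ne C\oplus X(R^1)\oplus ZB\big),$$
$$\zeta=\min_z P_\emptyset(Z=z),\qquad \gamma=\min_{f:\{0,1\}\to\{0,1\}}P_\emptyset\big(G\ne f(A)\big).$$

The *pattern* of a regime $\mathbf J$, or $(\mathbf J,\mathbf O)$, is $\{i:X_i\in\mathbf J\}$. A pattern $j$ *exposes* the value $(s,t)$ of $\mathbf R$ if $s\cap j=\emptyset$ and $t\subseteq j$. For a family $\mathcal S$ of patterns, let $E(\mathcal S)$ be the set of values exposed by some member.

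**Proposition 2.** *(a) For each nonempty family $\mathcal S$ of patterns, there is a derivation of order $|\mathcal S|$ and length $4|\mathcal S|$, valid for every rival, that implies*
$$\varepsilon_0+\varepsilon_1\ \ge\ \zeta\,\big(\gamma-P_\emptyset(\mathbf R\notin E(\mathcal S))\big).\tag{1}$$
*(b) Data generated by any model of any rival satisfy*
$$\varepsilon_0+\varepsilon_1\ \ge\ \zeta\gamma.\tag{2}$$

The proof of (b) compares two worlds directly and does not grow with $n$. The proof of (a) visits one regime per pattern. We show next that the calculus cannot avoid these visits.

## 5 The Cost of Learning by Iteration

We parameterize models of $\mathcal D_n$ by response tables. Let $e=0$ denote an original mechanism and $e=1$ its replacement. The variables are computed as
$$X_i=x_i^e,\quad A=a^e,\quad G=g^e_A,\quad B=b^e_{A,W},\quad \mathbf R=r,\quad C=c,\quad Y=y_Z.$$
Put $\nu=(r,c,y_0,y_1)$. A parameter $\theta$ consists of laws for the independent components $Z$, $W$, $x_1,\dots,x_n$, $(a,g)$ and $b$, together with a conditional law of $\nu$ given $(x,a,g,b)$.

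This defines a model of $\mathcal D_n$. The latent of each nonempty block carries that block's tables, and the latent of the empty block carries one draw of $\nu$ for each value of $(x,a,g,b)$. The parameter space $\Theta_n$ is a product of simplices. Its interior points give strictly positive data, and almost all of them give c-faithful data (Lemma 2 in the Appendix).

**Theorem 2.** *Let $n\ge2$ and $m\in\{1,\dots,2^n-2\}\cup\{\infty\}$. There is a nonempty open subset of the interior of $\Theta_n$ on which the data have the following properties:*

1. *No model of a rival generates the data.*
2. *If $m$ is finite, one derivation of order $m$ and length $4m$ refutes every rival.*
3. *No extended derivation of order less than $m$ refutes $\mathcal D_n'$.*

So each additional auxiliary regime, up to $2^n-2$ of them, resolves cases that fewer could not. Taking $m=2^n-2$ and using Proposition 1(a), the largest order needed with $k\ge5$ targets, among cases where a refutation exists, lies between $2^{k-3}-2$ and $2^k$. The case $m=\infty$ shows that even extended derivations are incomplete for orientation.

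The exponential cost does not come from a tiny violation of (1).

**Theorem 3.** *For each $n\ge2$, there is a nonempty open subset of the interior of $\Theta_n$ on which the data have the following properties:*

1. *One derivation of length less than $2^{n+2}$ refutes every rival. It still does so if each of the two distributions is changed arbitrarily by at most $1/25$ in total variation.*
2. *Every extended derivation that refutes $\mathcal D_n'$ on the unchanged data has order at least $2^{n-1}$. In particular, every derivation that does so has length at least $2^{n-2}$.*

The lower bounds have a common idea. A derivation can force $G$ and $B$ to agree on the values of $\mathbf R$ that its regimes expose. If these values carry at most half the probability, we make $G$ and $B$ disagree often enough on the other values to restore their independence. This gives a model of $\mathcal D_n'$ with some negative weights, but no negative probability appears in a regime that the derivation mentions.

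The same obstruction arises when the graph is known. Let $\mathcal D_n''$ be $\mathcal D_n'$ with the blocks $\{G\}$ and $\{A,B\}$ merged.

**Corollary 1.** *For each $n\ge2$, some model of $\mathcal D_n''$ generates strictly positive data with the following property. A derivation for $\mathcal D_n''$ of length less than $2^{n+2}$ implies $P_{\{B\}}(G\ne B)\le1/20$, but no extended derivation of order less than $2^{n-1}$ implies $P_{\{B\}}(G\ne B)<1/2$.*

## 6 Conclusions

For strictly positive binary data, the single-step constraints of [12] already give every polynomial equality that their calculus can derive. The calculus also derives inequalities that shrink the equivalence class. Reaching them can take a constant fraction of all combinations of the targets, and some valid orientations cannot be reached at all.

The lower bounds count regimes and rule instances. They do not bound the size of a schematic proof that quantifies over regimes, and they do not apply to counterfactual arguments such as Proposition 2(b). We give no explicit radius for the open sets. A graphical characterization of the orientations obtainable by iteration remains open.

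## 7 Appendix

### 7.1 Proof of Proposition 1

(a) Suppose that the data extend to a family $(P_{\mathbf J})_{\mathbf J\subseteq\mathbf T}$ satisfying all instances among these regimes. For arbitrary $\mathbf J$, set $P_{\mathbf J}=P_{\mathbf J\cap\mathbf T}$. Rule (R1) holds. So does (R2), because deleting edges out of $F$ preserves separation. Hence no derivation refutes $\mathcal D$. By contraposition, if $\mathcal D$ is refutable, then the instances among subsets of $\mathbf T$ refute it.

(b) A path from the root $F$ uses exactly one edge $F\to v$. Hence the condition of (R2) holds for a difference $\mathbf K$ exactly when it holds for each $\{v\}\subseteq\mathbf K$. By the hypothesis, equivalent graphs therefore have the same instances among subsets of $\mathbf T$. The generating model satisfies these instances, and the proof of (a) applies. ∎

### 7.2 Proof of Theorem 1

Let $\mathcal G$ be the latent projection of $\mathcal D$. It is an acyclic directed mixed graph with the same separations on $\mathbf V$.

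A *head* is a nonempty set $\mathbf H$ in which no member is a proper ancestor of another, and which lies in one bidirected component $d(\mathbf H)$ of the subgraph induced on its ancestors. Its *tail* is $(d(\mathbf H)\setminus\mathbf H)\cup\mathrm{pa}(d(\mathbf H))$. Let $q(P)$ list the probabilities $P(\mathbf H=0\mid\mathrm{tail}(\mathbf H))$ over all heads and all tail values. We use the following result.

**Theorem 5.1 and Section 6 of [6].** *For each acyclic directed mixed graph on binary variables, there is a polynomial map $\Phi$ such that $\Phi(q(P))=P$ for every strictly positive globally Markov $P$. Every vector $q$ for which $\Phi(q)$ is strictly positive equals $q(P)$ for such a $P$.*

Form $\mathcal G^*$ by adding a binary root $F_v\to v$ for each $v\in\mathbf T$. Its heads are the sets $\{F_v\}$ and the heads of $\mathcal G$. The latter now have tails
$$\mathrm{tail}^*(\mathbf H)=\mathrm{tail}(\mathbf H)\cup\{F_v:v\in\mathbf T\cap d(\mathbf H)\}.$$
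We claim that
$$\mathbf H\perp\!\!\!\perp\{F_v:v\in\mathbf T\setminus d(\mathbf H)\}\mid\mathrm{tail}^*(\mathbf H)\quad\text{in }\mathcal G^*.\tag{3}$$

Otherwise, take a shortest connecting path starting in $\mathbf H$. All its vertices except possibly the last are ancestors of $\mathbf H$, so its first edge points into $\mathbf H$. Its maximal initial bidirected segment lies in $d(\mathbf H)$. The vertices of this segment after the first are conditioned on, so they are colliders. The next vertex is therefore a parent of $d(\mathbf H)$. It is a conditioned non-collider and blocks the path. This proves (3).

By (3), rule (R2) equates the parameters of $\mathbf H$ in any two regimes that agree on $d(\mathbf H)$. So for a strictly positive $\mathcal I$-Markov tuple, $(q(P_{\mathbf I}))_{\mathbf I\in\mathcal I}$ lies in the linear space
$$\Lambda=\big\{(q^{\mathbf I})_{\mathbf I\in\mathcal I}:\ q^{\mathbf I}_{\mathbf H}=q^{\mathbf J}_{\mathbf H}\text{ whenever }\mathbf I\cap d(\mathbf H)=\mathbf J\cap d(\mathbf H)\big\}.$$

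Given a point of $\Lambda$, define parameters $q^*$ for $\mathcal G^*$ as follows. Give each $F_v$ the parameter $1/2$. For a head $\mathbf H$ of $\mathcal G$, use $q^{\mathbf I}_{\mathbf H}$ if the $F$-coordinates of the tail value agree with the indicator of some $\mathbf I\in\mathcal I$. Use $2^{-|\mathbf H|}$ otherwise.

This map is well defined on $\Lambda$ and continuous. It sends the point corresponding to uniform distributions to the parameters of the uniform distribution. So on a neighbourhood $U\subseteq\Lambda$ of that point, $q^*=q(Q)$ for a strictly positive $Q$ that is Markov to $\mathcal G^*$.

For $\mathbf J\subseteq\mathbf T$, let $Q_{\mathbf J}$ be $Q$ conditioned on $(F_v)_v$ being the indicator of $\mathbf J$. The condition of (R1) gives $\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf W,F_{\mathbf T}$ in $\mathcal G^*$. The condition of (R2) for a difference $\mathbf K$ gives $F_{\mathbf K}\perp\!\!\!\perp\mathbf Y\mid\mathbf W,F_{\mathbf T\setminus\mathbf K}$. Hence the $Q_{\mathbf J}$ satisfy all rule instances.

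By (3), $q(Q_{\mathbf I})=q^{\mathbf I}$ for $\mathbf I\in\mathcal I$. Thus $Q_{\mathbf I}=\Phi(q^{\mathbf I})$, where $\Phi$ is the map for $\mathcal G$. By Section 7.1, $(\Phi(q^{\mathbf I}))_{\mathbf I}$ is a strictly positive unrefuted tuple at every point of $U$.

Part 1 follows from the continuity of $q$. For part 2, the given polynomial composed with $\Phi$ vanishes on $U$. It therefore vanishes on all of $\Lambda$. ∎

### 7.3 Proof of Lemma 1

Each augmented graph has a single root $F$ with children $\mathbf T$. An interior observed vertex of an inducing path is a collider and an ancestor of an endpoint, so it has both a parent and a child. Only $A$ qualifies. In the latent projection, an inducing path with an interior vertex therefore has the form $p\ {*\!\!\to}\ A\ {\leftarrow\!\!*}\ p'$, with $p$ or $p'$ a descendant of $A$.

For $\mathcal D_n$ we have $p,p'\in\{F,G\}\cup\mathbf N$. One of them must be $G$, and the other is already adjacent to $G$. For $\mathcal D_n'$ we have $p,p'\in\{F,B\}\cup\mathbf N$, and none of these descends from $A$. So no adjacency is added. The two MAGs differ only in having $A\to B$ or $A\leftrightarrow B$.

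Collider status can thus differ only at $A$, on a triple $\langle p,A,B\rangle$ with $p\in\{F\}\cup\mathbf N$. All these triples are shielded. On a discriminating path for $A$, one neighbour of $A$ is a collider and a parent of the other neighbour. This is impossible here: $B$ has no children, and its parents other than $A$ are the roots $F$ and $W$. By [12, Thm. 2] the graphs are equivalent, so $\mathcal D_n'$ is a rival.

Core nodes have no children. So a path with an interior core node is blocked unless that node is conditioned on. This gives property 1 for $\mathcal D_n$, as well as
$$X_i\perp\!\!\!\perp\mathbf T\setminus\{X_i\},\qquad W\perp\!\!\!\perp\{A,G\},\qquad W\not\perp\!\!\!\perp B.$$
Also $F\perp\!\!\!\perp\mathbf V\setminus\mathbf T$ in the augmented graph. Every rival shares all these statements, with the following consequences.

- No target is an ancestor of an observed non-target, by the statement about $F$.
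- No $X_i$ is an ancestor or descendant of another target.
- $B$ is not an ancestor of $A$ or $G$. Indeed, $W$ has a common ancestor with $B$, but none with $A$ or $G$.
- $A$ is not an ancestor of $B$, by definition. Neither is $G$, since a directed path from $G$ to $B$ would have to pass through $A$.

So a target can be an ancestor of another observed variable only within $\{A,G\}$. This is property 2. ∎

### 7.4 Proof of Proposition 2

(a) For $j\in\mathcal S$, let $\mathbf K_j=\{B\}\cup\{X_i:i\in j\}$, and write $Q_j$ for its distribution. Fix $j_0\in\mathcal S$. By Lemma 1, the following four statements for each $j$ are rule instances in every rival.

1. $Q_j$ and $P_\emptyset$ agree on $\mathbf V\setminus\mathbf K_j$.
2. $Q_j$ and $P_{\mathbf T}$ agree on $(\mathbf V\setminus\mathbf T)\cup\mathbf K_j$.
3. $Z\perp\!\!\!\perp\mathbf V\setminus\{Y,Z\}$ under $Q_j$.
4. If $j\ne j_0$, then $Q_j$ and $Q_{j_0}$ agree on $(A,G,B,\mathbf R)$. If $j=j_0$, then $G\perp\!\!\!\perp B\mid A$ under $Q_{j_0}$.

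Fix $r=(s,t)\in E(\mathcal S)$ and a pattern $j\in\mathcal S$ that exposes it. Define the events
$$\mathcal E_0^r=\{\mathbf R=r,\ Y\ne X(s)\oplus ZG\},\qquad \mathcal E_1^r=\{\mathbf R=r,\ Y\ne C\oplus X(t)\oplus ZB\}.$$

When $\mathbf R=r$ and $G\ne B$, the two expressions for $Y$ differ for exactly one value of $Z$. That value is determined by $(C,X)$. By instances 1 and 3, $Z$ takes it with conditional probability at least $\zeta$, and then $\mathcal E_0^r$ or $\mathcal E_1^r$ occurs.

Since $s\cap j=\emptyset$, instance 1 applies to $\mathcal E_0^r$. Since $t\subseteq j$, instance 2 applies to $\mathcal E_1^r$. With instance 4, this gives
$$\zeta\,Q_{j_0}(\mathbf R=r,\ G\ne B)\le P_\emptyset(\mathcal E_0^r)+P_{\mathbf T}(\mathcal E_1^r).$$
Summing over $r\in E(\mathcal S)$ gives
$$\zeta\,\big(Q_{j_0}(G\ne B)-P_\emptyset(\mathbf R\notin E(\mathcal S))\big)\le\varepsilon_0+\varepsilon_1.\tag{4}$$
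Under $Q_{j_0}$, the pair $(A,G)$ has its observational law and $G\perp\!\!\!\perp B\mid A$. Hence $Q_{j_0}(G\ne B)\ge\gamma$, which proves (1).

(b) Represent the model by structural equations with independent noise variables, and evaluate all regimes on the same noise. Use superscripts $0$ and $1$ for the regimes $\emptyset$ and $\mathbf T$.

By Lemma 1, the observed non-targets have the same values in both regimes. Moreover, in regime $\{B\}$ the triple $(A,G,B)$ equals $(A^0,G^0,B^1)$. So $G\perp\!\!\!\perp B\mid A$ gives $\Pr(G^0\ne B^1)\ge\gamma$.

The node $Z$ has no common ancestor with $\mathbf V\setminus\{Y,Z\}$. It is therefore independent of $(\mathbf R,C,X^0,X^1,G^0,B^1)$. With probability at least $\zeta\gamma$, then,
$$X^0(R^0)\oplus ZG^0\ \ne\ C\oplus X^1(R^1)\oplus ZB^1.$$
In that case $Y$ differs from one of the two sides. This proves (2). ∎

### 7.5 Faithfulness and the Reference Parameters

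**Lemma 2.** *For almost every $\theta\in\Theta_n$, the data are c-faithful to $\mathcal D_n$.*

*Proof.* Every model of $\mathcal D_n$ has the same data as some $\theta$. To see this, write the model with structural equations and take the law of its response tables. Tables of different blocks depend on disjoint sets of independent variables, and all tables are independent of $(Z,W)$.

Each equality not entailed by the graph is a polynomial condition on $\theta$. There are finitely many, so it suffices to violate each in one model. By [13], every DAG on binary variables has a strictly positive faithful distribution. For (R1), apply this to $\mathcal D_n$ and use the result in both regimes. For (R2), apply it to the augmented graph and condition on $F=0$ and on $F=1$. ∎

Let $\rho$ be a distribution on pairs $(s,t)$ of **nonempty** subsets of $[n]$, and let $0<\eta<1/2$. Define $\theta^*=\theta^*(\rho,\eta)$ as follows.

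- $Z$, $W$ and $x$ are uniform.
- $(a,g)$ is uniform subject to $g^0_{a^0}=a^1$.
- $b^0_{k,w}=\beta$ and $b^1_{k,w}=k\oplus\delta$ for all $k,w$. Here $\beta$ is a fair bit, and $\delta$ is an independent bit equal to 1 with probability $\eta$.
- With probability $\eta$, the table $\nu$ is drawn from the uniform distribution $u$. Otherwise $r=(s,t)\sim\rho$, $c=x^0(s)\oplus x^1(t)$ and $y_z=x^0(s)\oplus za^1$.

In regime $\emptyset$ we have $G=a^1$, which is independent of $A=a^0$. In regime $\mathbf T$ we have $B=a^1\oplus\delta$. Thus, at $\theta^*$ and for every set $E$,
$$\zeta=\gamma=\tfrac12,\qquad \varepsilon_0\le\eta,\qquad\varepsilon_1\le\eta,\qquad P_\emptyset(\mathbf R\notin E)\le1-\rho(E)+\eta.\tag{5}$$

### 7.6 Signed Models

A *signed model* has finite latent state spaces and real-valued conditional tables that sum to one. Its values in each regime are given by the usual sum of products.

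A polynomial identity that holds in all models of a graph also holds in its signed models. Indeed, for fixed state spaces the identity is a polynomial in the table entries. It vanishes on a product of simplices, hence on the affine hull of that product.

Consequently, **an extended derivation cannot refute a graph if some signed model of that graph reproduces the data and is nonnegative in every regime that the derivation mentions.** In our signed models, the replacement mechanism of a non-target equals its original. So we need only consider $\mathbf J\subseteq\mathbf T$.

In $\mathcal D_n'$, the variable $B$ is read from a table as $B=\hat b^e_W$. Put $\alpha=(a,\hat b)$ and $\omega=(x,\alpha,g)$. Given laws for $Z$ and $W$, any signed measure $\mu$ on $(\omega,\nu)$ assigns weights to the outcomes of each regime, linearly in $\mu$.

These weights come from a signed model of $\mathcal D_n'$ whenever
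$$\mu(\omega,\nu)=\pi(\omega)\,\mu(\nu\mid\omega),\qquad\textstyle\sum_\nu\mu(\nu\mid\omega)=1,\tag{6}$$
where $\pi$ is a probability law making $x_1,\dots,x_n,\alpha,g$ independent. To build the model, let the latents of the nonempty blocks carry these components. Let the latent of the empty block carry an array $(\nu_\omega)_\omega$ with weight $\prod_\omega\mu(\nu_\omega\mid\omega)$. Each core variable sees all latents and reads its value from $\nu_\omega$. Any $\mu$ whose $\omega$-marginal is a strictly positive law of this product form satisfies (6).

**Lemma 3.** *Let $\mathcal S$ be a family of patterns with $\rho(E(\mathcal S))\le1/2$. Let $\theta$ be $\theta^*$, or any interior point of $\Theta_n$ sufficiently close to it. Then some signed model of $\mathcal D_n'$ reproduces the data of $\theta$, and gives positive weight to every outcome of $\mathbf V\setminus\mathbf O$ in every regime $(\mathbf J,\mathbf O)$ with pattern in $\mathcal S$.*

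*Proof.* **Step 1: construction at $\theta^*$.** Let $\rho_1$ be $\rho$ conditioned on the complement of $E(\mathcal S)$, and let $\rho_0=2\rho-\rho_1$. Both are probability distributions, since $\rho(E(\mathcal S))\le1/2$.

Let $\pi^*$ make $x$, $a$ and $g$ independent and uniform, with $\hat b^0_w=\beta$ and $\hat b^1_w=a^1\oplus\delta$. Here $\beta$ and $\delta$ are distributed as before, independently of the rest. Put
$$h_0=g^0_{a^0},\qquad h_1=a^1,\qquad \ell=h_0\oplus h_1.$$
For $r=(s,t)$, define the signs
$$\chi_z=(-1)^{y_z\oplus x^0(s)\oplus zh_0},\qquad \chi'_z=(-1)^{y_z\oplus c\oplus x^1(t)\oplus zh_1},\qquad \chi''=(-1)^{c\oplus x^0(s)\oplus x^1(t)}.$$
Set
$$\kappa(\nu\mid\omega)=\frac{\rho_\ell(r)}8\Big(1+\chi_0+\chi_1+\chi'_0+\chi'_1+\mathbf 1\{\ell=0\}\,\chi''\Big),$$
$$\mu^*(\omega,\nu)=\pi^*(\omega)\big((1-\eta)\,\kappa(\nu\mid\omega)+\eta\,u(\nu)\big).$$
Each sign sums to zero over $(c,y_0,y_1)$. So $\kappa$ sums to one, and $\mu^*$ satisfies (6).

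**Step 2: positivity.** Fix a regime with pattern $j$ and a value $z$ of $Z$. The outcome does not depend on $y_{1-z}$, on $x_i^0$ for $i\in j$, or on $x_i^1$ for $i\notin j$. Summing $\kappa$ over $y_{1-z}$ and averaging over these independent fair bits gives
$$\frac{\rho_\ell(r)}4\Big(1+\mathbf 1\{s\cap j=\emptyset\}\,\chi_z+\mathbf 1\{t\subseteq j\}\,\chi'_z+\mathbf 1\{j\text{ exposes }r,\ \ell=0\}\,\chi''\Big).\tag{7}$$

Suppose $j\in\mathcal S$. There are three cases.

- If $j$ does not expose $r$, at most one sign remains, so (7) is nonnegative.
- If $j$ exposes $r$ and $\ell=1$, then $\rho_1(r)=0$.
- If $j$ exposes $r$ and $\ell=0$, then $\chi''=\chi_z\chi'_z$. The bracket equals $(1+\chi_z)(1+\chi'_z)\ge0$.

Every outcome weight of $\pi^*\kappa$ is a nonnegative combination of the numbers (7), with or without hard interventions. The term $\eta\,\pi^*u$ gives every outcome positive weight. This is because $x$, $g$ and $\nu$ are uniform and independent of $\alpha$ under $\pi^*u$, and each pair $(a^e,\hat b^{e'}_w)$ has full support. So $\mu^*$ has the required positivity.

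**Step 3: the data at $\theta^*$.** Under both $\pi^*$ and $\theta^*$, the vector $(X,A,G,B)$ is uniform in regime $\emptyset$. In regime $\mathbf T$, under both, $(X,A,G)$ is uniform and $B=A\oplus\delta$. So the parts with uniform $\nu$ agree, and it remains to compare the other parts.

In regime $\emptyset$, the bracket in (7) is $1+\chi_z$, because $t\ne\emptyset$. The bit $h_1$ is fair and independent of $(x,a^0,h_0,\beta)$. Averaging over it replaces $\rho_\ell$ by $\rho$. So, given the non-core observations, $\mathbf R\sim\rho$, the bit $C$ is fair and independent of $\mathbf R$, and $Y=X(R^0)\oplus ZG$. The same holds under $\theta^*$, where $x^1(t)$ is an unobserved fair bit.

In regime $\mathbf T$, the bracket is $1+\chi'_z$, because $s\ne\emptyset$. The bit $h_0$ is fair and independent of $(x,a^1,g^1,\delta)$. Averaging over it again replaces $\rho_\ell$ by $\rho$. Now $C$ is an independent fair bit and $Y=C\oplus X(R^1)\oplus ZA$. The same holds under $\theta^*$, where $x^0(s)$ is an unobserved fair bit.

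Thus $\mu^*$ reproduces the data of $\theta^*$, conditionally on every value of $(Z,W)$.

**Step 4: nearby parameters.** For a parameter $\theta$, put $\hat b^e_w=b^e_{a^e,w}$. Let $\lambda_\theta$ be the resulting law of $(\omega,\nu)$, and let $\varphi_\theta$ be its $\omega$-marginal. The law $\lambda_\theta$ reproduces the data of $\theta$, since $A$ and $B$ use the same superscript in each available regime. However, $g$ and $\alpha$ may be dependent under $\varphi_\theta$.

Define $\pi_\theta$ by keeping the law of $(x,\alpha)$ and drawing the four bits $g^e_k$ independently of each other and of the rest. Give $g^e_k$ the law of $G$ given $A=k$, in regime $\emptyset$ for $e=0$ and in regime $\mathbf T$ for $e=1$. Then $\pi_\theta$ has the product form required in (6). It is continuous near $\theta^*$, it is strictly positive for interior $\theta$, and $\pi_{\theta^*}=\pi^*$.

In $\mathcal D_n$ we have $G\perp\!\!\!\perp(X,B,Z,W)\mid A$. So $\pi_\theta$ and $\varphi_\theta$ give the same law to the non-core variables in both available regimes. It follows that
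$$M_\theta=\lambda_\theta+(\pi_\theta-\varphi_\theta)\otimes u$$
reproduces the data of $\theta$ and has $\omega$-marginal $\pi_\theta$. Finally, put
$$\mu_\theta=M_\theta+(\mu^*-M_{\theta^*}).$$

The term in parentheses has zero $\omega$-marginal. By Step 3, it contributes zero to both available regimes for every value of $(Z,W)$. Hence $\mu_\theta$ reproduces the data of $\theta$, and it satisfies (6) for interior $\theta$. As $\theta\to\theta^*$ we have $\mu_\theta\to\mu^*$, so the finitely many strict inequalities of Step 2 persist. ∎

### 7.7 Proofs of Theorems 2 and 3 and Corollary 1

There are finitely many families of patterns, so we can intersect the neighbourhoods in Lemma 3. Applying the lemma to the patterns of a derivation's auxiliary regimes gives the following statement.

> **(★)** Suppose that every family of fewer than $m$ patterns exposes $\rho$-mass at most $1/2$. Then, for all interior $\theta$ in some neighbourhood of $\theta^*$, no extended derivation of order less than $m$ refutes $\mathcal D_n'$.

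Every neighbourhood of $\theta^*$ contains a nonempty open subset of the interior of $\Theta_n$. Strict violations of (1) and (2) persist near $\theta^*$ by continuity. So it suffices to choose $\rho$ and $\eta$ and to check the violations at $\theta^*$.

For $\emptyset\ne j\subsetneq[n]$, let $r_j=([n]\setminus j,\ j)$. This value is exposed by $j$ and by no other pattern. The value $r_\infty=([n],[n])$ is exposed by no pattern.

*Proof of Theorem 2.* Let $m$ be finite. Choose a family $\mathcal S$ of $m$ nonempty proper subsets of $[n]$, and set
$$\rho(r_j)=\frac1{2m-1}\ \ (j\in\mathcal S),\qquad\rho(r_\infty)=\frac{m-1}{2m-1},\qquad\eta=\frac1{20m}.$$
By (5), inequality (1) is strictly violated whenever $\rho(E(\mathcal S))>\frac12+5\eta$. This condition holds, since
$$\frac m{2m-1}>\frac12+\frac1{4m}.$$
Proposition 2(a) gives part 2. Fewer than $m$ patterns expose mass at most $(m-1)/(2m-1)<1/2$, so (★) gives part 3.

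For $m=\infty$, let $\rho$ be the point mass at $r_\infty$ and let $\eta=1/20$. Every family exposes mass zero, so (★) gives part 3.

In both cases, $\varepsilon_0+\varepsilon_1\le1/10<1/4=\zeta\gamma$. Proposition 2(b) gives part 1. ∎

*Proof of Theorem 3.* Let $\rho$ be uniform on the $2^n-2$ values $r_j$, and let $\eta=1/100$. Fewer than $2^{n-1}$ patterns expose mass at most $1/2$, so (★) gives part 2.

Let $\mathcal S$ consist of all nonempty proper subsets of $[n]$. Shrink the open set so that its data lie within $1/100$ of the data of $\theta^*$ in total variation. The changed data then lie within $1/20$ of them. By (5), they satisfy
$$\varepsilon_0+\varepsilon_1\le0.12,\qquad\zeta,\gamma\ge0.45,\qquad P_\emptyset(\mathbf R\notin E(\mathcal S))\le0.06.$$
Since $0.45\cdot0.39>0.12$, inequality (1) fails. The derivation has length $4(2^n-2)$. ∎

*Proof of Corollary 1.* Use the data of the point $\theta^*$ from the proof of Theorem 3. They are strictly positive. Under $\lambda_{\theta^*}$, the components $x_1,\dots,x_n$ and $(\alpha,g)$ are independent. So $\lambda_{\theta^*}$ defines an ordinary model of $\mathcal D_n''$ that generates these data.

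In Section 7.4, take $\mathcal S$ to be all subsets of $[n]$ and take $j_0=\emptyset$, so that $\mathbf K_{j_0}=\{B\}$. All the listed instances except $G\perp\!\!\!\perp B\mid A$ are valid in $\mathcal D_n''$, and that instance is not used in (4). By (4) and (5), the remaining $2^{n+2}-1$ instances imply
$$P_{\{B\}}(G\ne B)\le5\eta=1/20.$$

Now take an extended derivation of order less than $2^{n-1}$. Let $\mathcal S$ consist of the patterns of its auxiliary regimes together with $\emptyset$, which exposes no $\rho$-mass. Lemma 3 applies. Its signed model $\mu^*$ becomes a signed model of $\mathcal D_n''$ when the two latents are merged. It therefore supplies probability distributions that satisfy the derivation.

In regime $\{B\}$ of this model, $G=g^0_{a^0}$ is a fair bit independent of $B$. Hence $P_{\{B\}}(G\ne B)=1/2$ is consistent with the derivation. ∎
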